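\documentclass[11pt,a4paper,DIV=12]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{microtype}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}

\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\var}{var}

\title{Order, depth and Gaussian fluctuations of exchangeable random hypergraphs}
\author{Claude}
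\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We study a $k$-uniform exchangeable random hypergraph whose Aldous--Hoover
  kernel is arbitrary but does not depend on the number $n$ of vertices. We
  assume that it is dissociated, and neither empty nor complete. Its order is
  the integer $r$ such that the largest variances of motif densities are of
  size $n^{-r}$. Its depth $d$ is the lowest level of latent variables which
  affects the unlabelled hypergraph. We prove that $d\le r\le\min(2d,k)$ and
  that all these pairs occur. At the scale $n^{-r/2}$, the motif densities are
  asymptotically jointly Gaussian if and only if $(d,r)\neq(1,2)$. More
  generally, a linear combination of motif densities whose variance is of size
  $n^{-\rho}$ with $\rho<2\max(d,r-1)$ is asymptotically normal, with rate
  $n^{-1/2}$ in Wasserstein distance. For each $r\ge2$, non-Gaussian limits do
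  occur at $\rho=2r-2$ in some models. We give three applications. The first is
  a zero-one law for the asymptotic normality of the induced count of a large
  pattern sampled from the model. The second is a criterion for
  quasirandomness in terms of variances, with a sharp exponent. The third is a
  normal approximation after independent thinning of the hyperedges.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An exchangeable random hypergraph is a random hypergraph whose law does not
depend on the labels of the vertices. By the Aldous--Hoover theorem
\cite{aldous,kallenberg}, an infinite one is generated by independent latent
variables attached to the vertices, to the pairs, to the triples, and so on,
together with one global variable. We condition on the global variable, so that
the hypergraph is dissociated. Its law is then determined by the densities of
the finite motifs. These are estimated by counting copies among the first $n$
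vertices, and one wants to know when the error is approximately Gaussian.

Decreusefond and Vuong \cite{dv} approached this question through a Malliavin
calculus conditional on the latent variables. They treated a layered
$3$-uniform model, in which the hyperedges are drawn among the triangles of a
latent Erd\H{o}s--R\'enyi graph. For fixed parameters, the motif densities of
this model fluctuate at the scale $n^{-1}$. The scale is $n^{-3/2}$ for the
$3$-uniform Erd\H{o}s--R\'enyi hypergraph, and $n^{-1/2}$ for a generic block
model. In these three cases, the exponent is half the lowest level of the
latent variables, and the limit is Gaussian. We determine what remains of these
two facts for an arbitrary kernel which does not depend on $n$.

If one looks at a single motif, little can be said. Its count is a generalized
U-statistic, and the limit may be a polynomial of high degree in Gaussian
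variables \cite{jn}. However, the motifs of a given model constrain one
another, because copies of a motif can be glued into a new motif. We show that
these constraints are strong.

Say that a motif has order $\rho$ if the variance of its density is of size
$n^{-\rho}$. The order $r$ of the model is the smallest order of a motif. The
depth $d$ is the smallest $j$ such that the unlabelled hypergraph is not
independent of the latent variables of levels at most $j$. We prove that
\begin{equation*}
  d\le r\le\min(2d,k),
\end{equation*}
and that there is no other constraint on the pair $(d,r)$. Furthermore, at the
scale $n^{-r/2}$, the joint limit of all the motif densities is Gaussian if and
only if
\begin{equation*}
  (d,r)\neq(1,2).
\end{equation*}
Thus, whatever the uniformity $k$, the leading fluctuations can be non-Gaussian
only at the scale $1/n$, and they are then quadratic. The reason is a gap which
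concerns all motifs: among linear combinations of motif densities, the first
order at which a non-Gaussian limit appears is either $2r-2$ or $2r$. Below
that order, the normal approximation holds with rate $n^{-1/2}$. These results
are Theorem~\ref{thm:main} and Proposition~\ref{prop:examples}.

The main difficulty is that counts ignore labels. A structure which is visible
from a marked vertex may disappear when we sum over all positions of the mark.
For instance, in a uniform random linear order, the position of a given vertex
can be read from the sample, and yet all counts are deterministic. Hence a
Cauchy--Schwarz argument on rooted densities is not sufficient. We use two
gluings, designed so that the sum over positions involves no cancellation. The
first one shows that the leading Hoeffding components of every motif have large
minimum degree (Theorem~\ref{thm:degree}). The second one produces a statistic
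of order exactly $2d$ (Theorem~\ref{thm:octahedron}).

We then turn to motif estimation. Draw a pattern on $m$ vertices from the model
itself. With probability tending to $1$ as $m\to\infty$, its induced count has
order $r$, and is asymptotically normal exactly when $(d,r)\neq(1,2)$
(Theorem~\ref{thm:typical}). Next, if all motif densities have variance
$o(n^{-2\ell})$, then the hypergraph has the quasirandomness property
$\mathtt{UInduce}[\ell]$ of Coregliano and Razborov \cite{cr}, and the exponent
is sharp when $k\ge2\ell$ (Corollary~\ref{cor:quasirandom}). Finally, we keep
each hyperedge with probability $p_n$. Combined with the de Jong type bound of
\cite{dv}, our results give a normal approximation for every motif of positive
density, in an explicit range of $p_n$ (Theorem~\ref{thm:sparse}). Other
dependences of the kernel on $n$, such as the sparse latent graphs of
\cite{dv}, are not treated here.

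For independent edges, the asymptotic normality of motif counts is well
understood, see \cite{rucinski,bkr} for graphs and \cite{mns} for hypergraphs.
With latent variables, the limit of a single statistic was found by Janson and
Nowicki \cite{jn}, see also \cite[Chapter~11]{janson}. Rates are in
\cite{kr,zhang}, and a recent study of uniform inference under degeneracy is
\cite{leminh}. For graphons, the scales $n^{-1/2}$ and $n^{-1}$ are described
in \cite{fmn,hps,bcj,cdb}. The work closest to this paper is that of M\'eliot
\cite{meliot}. He considered the graphons for which all densities have variance
$O(n^{-2})$, and showed that their edge density is asymptotically normal only
if they are constant. Thus, for $k=2$, the dichotomy at the leading scale is
known. The orders $r\ge3$ only exist for $k\ge3$, where we know of no result of
this kind. On the combinatorial side, \cite{cr,ct} relate quasirandomness to the
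absence of low-level latent variables, and we borrow a Cauchy--Schwarz
construction from \cite{chps,towsner,achps}.

The two gluings are in Section~\ref{sec:structure}. In
Section~\ref{sec:normal}, we deduce the limit theorems and show that they are
optimal. Section~\ref{sec:appli} contains the three applications.

\section{Chaos structure of motif counts}
\label{sec:structure}

\subsection{Setting}

Fix $k\ge2$. A source is a nonempty set $a\subset\N$ with $|a|\le k$, and $|a|$
is its level. Let $(U_a)$ be independent uniform variables on $[0,1]$, indexed
by the sources. We consider the hypergraph with hyperedge indicators
\begin{equation}
  \label{eq:model}
  X_\alpha=\varphi\bigl((U_a)_{\emptyset\neq a\subset\alpha}\bigr),
  \qquad \alpha\subset\N,\ |\alpha|=k,
\end{equation}
where $\varphi$ is measurable, $\{0,1\}$-valued and invariant under the
permutations of $\alpha$. Every dissociated exchangeable $k$-uniform hypergraph
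on $\N$ has such a representation \cite[Chapter~7]{kallenberg}. Throughout the
paper, we assume that $0<\P(X_\alpha=1)<1$.

For a finite set $V$ of vertices and $j\ge0$, we set
\begin{equation*}
  \cF_V:=\sigma(U_a,\ a\subset V),\qquad \E_V:=\E[\,\cdot\mid\cF_V]
  \qquad\text{and}\qquad \cZ_j:=\sigma(U_a,\ |a|\le j).
\end{equation*}
When a construction produces new vertices, we view them as elements of $\N$.
If $F$ is $\cF_V$-measurable and $\iota:V\to\N$ is injective, the relabelled
copy $F^\iota$ is obtained by replacing each $U_a$ by $U_{\iota(a)}$. We call
$F$ symmetric on $V$ if $F^\pi=F$ for all permutations $\pi$ of $V$. In that
case we write $F(A):=F^\iota$, where $A=\iota(V)$. The symmetrization of $F$ is
the average of the $F^\pi$.

An observable on $V$ is a real function $f$ of $(X_\alpha,\ \alpha\subset V)$.
Products and relabelled copies of observables are observables. For $n\ge|V|$,
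let $t_n(f)$ be the average of $f^\iota$ over the injections
$\iota:V\to[n]$. It does not change when $f$ is symmetrized. When it is not
deterministic, we set
\begin{equation*}
  \bar t_n(f):=\frac{t_n(f)-\E[f]}{\sqrt{\var[t_n(f)]}}.
\end{equation*}
A motif is a $k$-uniform hypergraph $G$ on some $[v]$. It defines the observable
$f_G:=\prod_{\alpha\in G}X_\alpha$. Then $t_n(G):=t_n(f_G)$ is the density of
$G$ among the first $n$ vertices, and $t(G):=\E[f_G]$. Every observable on
$[v]$ is a linear combination of the $f_G$'s.

\subsection{Chaos decomposition}

Let $F$ be a bounded function of finitely many sources. It has a Hoeffding
decomposition $F=\sum_MF_M$, indexed by the finite sets $M$ of sources, see for
instance \cite{dobler,dv}. The component $F_M$ is a bounded function of
$(U_a,\ a\in M)$, and its integral in any one of these variables vanishes.
Conditioning on a set of sources keeps exactly the components whose index is
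contained in this set.

Let $V(M)$ be the union of the sources in $M$. Two distinct vertices are
neighbours in $M$ if some source of $M$ contains both. The connected components
of this graph on $V(M)$ are the blocks of $M$, and $M$ is connected if it has
one block.

Let $f$ be a symmetric observable on $[v]$. For $1\le s\le v$, the kernel
$h_s:=\sum_{V(M)=[s]}f_M$ is symmetric on $[s]$, and
\begin{equation}
  \label{eq:decomposition}
  t_n(f)-\E[f]=\sum_{s=1}^v\binom vs\binom ns^{-1}\sum_{S\subset[n],\,|S|=s}h_s(S),
  \qquad
  \var[t_n(f)]=\sum_{s=1}^v\binom vs^2\binom ns^{-1}\E[h_s^2].
\end{equation}
The order $\rho(f)$ is the least $s$ such that $h_s\neq0$, and $\rho(f)=\infty$
if $f$ is constant. Suppose that $\rho=\rho(f)$ is finite. Then
$\var[t_n(f)]$ is of size $n^{-\rho}$ and $\E_Sf=\E[f]$ for $|S|<\rho$. In the
spirit of \cite{jn}, we call $h_\rho$ the principal kernel of $f$. A principal
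support is a set $M$ such that $V(M)=[\rho]$ and $f_M\neq0$. For a general
observable, these notions refer to its symmetrization.

\begin{definition}
  The order $r$ of the model is the least order of an observable. Its depth $d$
  is the least $j$ such that $\E[f\mid\cZ_j]$ is not constant for some
  symmetric observable $f$. Its width $w$ is the least cardinality of a block
  of a principal support of an observable.
\end{definition}

By linearity, $r$ is the order of some motif. Since $X_{[k]}$ is symmetric and
not constant, $r\le k$. Since $\cF_{[r]}\subset\cZ_r$, one has $1\le d\le r$.
Moreover, $w\le r$. We shall see that $d$ and $w$, like $r$, only depend on the
law of $X$.

\begin{lemma}
  \label{lem:test}
  Let $\Theta$ be an observable on $V$ and $s\ge1$. Assume that $\E_S\Theta=0$
  whenever $|S|<s$. Let $T$ be bounded, $\cF_{[s]}$-measurable and symmetric on
  $[s]$, and assume that
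  \begin{equation*}
    \sum_{S\subset V,\ |S|=s}\E[\Theta\,T(S)]\neq0.
  \end{equation*}
  Then $\rho(\Theta)=s$, and the principal kernel of $\Theta$ is an average of
  relabelled copies of the $\E_S\Theta$, $|S|=s$. If moreover $T$ is
  $\cZ_j$-measurable, then $d\le j$.
\end{lemma}

\begin{proof}
  We may assume that $V=[v]$. Let $f$ be the symmetrization of $\Theta$. Then
  $\E_Sf=0$ for $|S|<s$, so that $f$ is centred and $h_s=\E_{[s]}f$. This is an
  average of relabelled copies of the $\E_S\Theta$. Since $\sum_ST(S)$ is
  symmetric on $[v]$, the sum in the statement is equal to
  $\binom vs\E[fT]=\binom vs\E[h_sT]$. Hence $h_s\neq0$. If $T$ is
  $\cZ_j$-measurable, then $\E[fT]\neq0$ also gives $\E[f\mid\cZ_j]\neq0$.
\end{proof}

\subsection{Gluing two copies}

We first glue two copies of an observable along a set on which its conditional
expectation vanishes. The leading terms of the product are then squares, in the
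sense of flag algebras \cite{razborov}. To see that they survive
symmetrization, we evaluate them under another exchangeable law of the sources.

\begin{lemma}
  \label{lem:gluing}
  Let $f\neq0$ be a symmetric observable on $A$, and let $R\subset A$ be such
  that $\E_Rf=0$. For $I\subset A\setminus R$ and $Y\subset R$, set
  \begin{equation*}
    g_{I,Y}:=\E[f\mid\cF_R\vee\cF_{I\cup Y}].
  \end{equation*}
  Let $(I_0,Y_0)$ minimize $2|I|+|Y|$ among the pairs with $g_{I,Y}\neq0$, and
  let $s$ be the minimum. Let $A'$ satisfy $|A'|=|A|$ and $A\cap A'=R$. Then
  $\Theta:=f(A)f(A')$ has order $s$. Furthermore, $d\le|I_0|+|Y_0|$.
\end{lemma}

\begin{proof}
  The minimum exists since $g_{A\setminus R,R}=f$, and $I_0\neq\emptyset$ since
  $g_{\emptyset,Y}=\E_Rf=0$. Write a set $S\subset A\cup A'$ as
  $I\cup I'\cup Y$, with $I\subset A\setminus R$, $I'\subset A'\setminus R$ and
  $Y\subset R$. The sources common to $A$ and $A'$ are those of $R$. Hence
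  \begin{equation}
    \label{eq:factor}
    \E[\Theta\mid\cF_R\vee\cF_S]=g_{I,Y}\,g'_{I',Y},
  \end{equation}
  where $g'$ is defined from $f(A')$. This product vanishes unless both
  $2|I|+|Y|$ and $2|I'|+|Y|$ are at least $s$. The mean of these two numbers is
  $|S|$. Thus $\E_S\Theta=0$ if $|S|<s$, and also if $|S|=s$ and $|I|\neq|I'|$.

  We now build the test function of Lemma~\ref{lem:test}. Let $P:=I_0\cup Y_0$.
  The variable $g_{I_0,Y_0}$ depends on the sources of $R$ and on the sources
  $a\subset P$ which meet $I_0$. Bounded probability densities span a dense
  subspace of $L^2([0,1])$. Hence we can attach such a density $\theta_a$ to
  each of the latter sources, in such a way that
  \begin{equation*}
    \Lambda_0:=\E_R\Bigl[g_{I_0,Y_0}\prod_{a\subset P,\ a\cap I_0\neq\emptyset}\theta_a(U_a)\Bigr]\neq0.
  \end{equation*}
  Set $\theta_a:=1$ for $a\subset Y_0$. Let $\lambda$ be a probability on $P$
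  with positive weights, to be chosen below. Give each vertex $x$ a colour
  $\chi(x)$ with law $\lambda$, the colours being independent of each other and
  of the sources. For a source $a$, set $\ell_a:=\theta_{\chi(a)}(U_a)$ if
  $\chi$ is injective on $a$, and $\ell_a:=1$ otherwise. Let $T(S)$ be the
  average over the colours of $\prod_{a\subset S}\ell_a$. Then $T$ is bounded,
  symmetric and $\cZ_{|P|}$-measurable.

  Let $|S|=s$ and $|I|=|I'|$. By \eqref{eq:factor},
  \begin{equation*}
    \E[\Theta\,T(S)]=\E\Bigl[g_{I,Y}\,g'_{I',Y}\prod_{a\subset S}\ell_a\Bigr].
  \end{equation*}
  If $a$ meets both $I$ and $I'$, then $U_a$ only appears in $\ell_a$, which
  integrates to $1$. Given $\cF_R$ and the colours of $Y$, the factors attached
  to $I$ and those attached to $I'$ are independent. They have the same
  conditional law, because $f$ is symmetric. Therefore
  \begin{equation}
    \label{eq:square}
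    \E[\Theta\,T(S)]=\E\Bigl[\Lambda_{I,Y}^2\prod_{a\subset Y}\ell_a\Bigr]\ge0,
  \end{equation}
  where
  \begin{equation*}
    \Lambda_{I,Y}:=\E\Bigl[g_{I,Y}\prod_{a\subset I\cup Y,\ a\cap I\neq\emptyset}\ell_a\ \Big|\ \cF_R,\ (\chi(y))_{y\in Y}\Bigr].
  \end{equation*}

  It remains to make one of these terms positive. Consider the event that
  $\chi(y)=y$ for all $y\in Y_0$. It has positive probability. On this event,
  $\ell_a=1$ for $a\subset Y_0$. Summing over the colourings $u$ of $I_0$, we
  also get
  \begin{equation*}
    \Lambda_{I_0,Y_0}=\sum_{u:I_0\to P}\Lambda^{(u)}\prod_{x\in I_0}\lambda_{u(x)},
  \end{equation*}
  where $\Lambda^{(u)}\in L^2(\cF_R)$ does not depend on $\lambda$. The variable
  $g_{I_0,Y_0}$ is invariant under the permutations of $I_0$. Hence
  $\Lambda^{(u)}=\Lambda_0$ whenever $u$ is such a permutation. Thus the
  right-hand side is a homogeneous polynomial in $\lambda$, in which the
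  coefficient of $\prod_{x\in I_0}\lambda_x$ is $|I_0|!\,\Lambda_0\neq0$. It
  cannot vanish on the whole open simplex. For a suitable $\lambda$,
  \eqref{eq:square} is therefore positive when $(I,Y)=(I_0,Y_0)$, and
  Lemma~\ref{lem:test} applies.
\end{proof}

\begin{theorem}
  \label{thm:degree}
  Let $M$ be a principal support of an observable.
  \begin{enumerate}
    \item Every vertex of $V(M)$ has at least $r-2$ neighbours in $M$.
    \item Every block $B$ of $M$ satisfies $|B|\ge\max(d,r-1)$.
    \item For every block $B$ of $M$, there is an observable of order $2|B|$
          whose principal supports are all disconnected.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $f$ be the observable, symmetrized and centred, and let $\rho$ be its
  order. Recall that $\E_Rf=0$ as soon as $|R|<\rho$.

  Let $x\in[\rho]$, let $Y$ be the set of its neighbours and
  $R:=[\rho]\setminus\{x\}$. Each source of $M$ is contained in $R$ or in
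  $\{x\}\cup Y$. Hence $f_M$ is a component of $g_{\{x\},Y}$, which is thus
  nonzero. Lemma~\ref{lem:gluing} gives an observable of order at most $2+|Y|$.
  This proves item 1, and shows that every block has at least $r-1$ vertices.

  Next, let $R:=[\rho]\setminus B$. In the same way, $g_{B,\emptyset}\neq0$.
  Moreover, $g_{I,Y}=0$ if $|I|<|B|$, since then $|I\cup R|<\rho$. Hence
  $|I_0|=|B|$ and $Y_0=\emptyset$. By Lemma~\ref{lem:gluing}, $d\le|B|$ and
  $\Theta$ has order $2|B|$. If $|S|=2|B|$ and $\E_S\Theta\neq0$, then
  \eqref{eq:factor} shows that $S=I\cup I'$ with $|I|=|I'|=|B|$. Furthermore,
  $\E_S\Theta$ depends on no source meeting both $I$ and $I'$. Item 3 follows
  from the description of the principal kernel in Lemma~\ref{lem:test}.
\end{proof}

\subsection{Gluing along an octahedron}

Theorem~\ref{thm:degree} only concerns principal kernels. However, the sources
of level $d$ may first be felt in a kernel $h_s$ with $s$ much larger than the
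order. To bring them down to $2d$ vertices, we need many copies. The next lemma
is the doubling construction of \cite{chps,towsner,achps}, which contains the
octahedral inequality of \cite{gowers}.

\begin{lemma}
  \label{lem:box}
  Let $(C_i)_{i\in J}$ be a nonempty finite family of subsets of a finite set
  $V$. For $\omega\in\{0,1\}^J$ and $x\in V$, set
  $\iota_\omega(x):=(x,(\omega_i)_{i:\,x\notin C_i})$. Let $F$ be bounded and
  $\cF_V$-measurable, and let $\phi_i$ be $\cF_{C_i}$-measurable with
  $|\phi_i|\le1$. Then
  \begin{equation*}
    \Bigl|\E\Bigl[F\prod_{i\in J}\phi_i\Bigr]\Bigr|^{2^{|J|}}\le\E\Bigl[\prod_{\omega}F^{\iota_\omega}\Bigr].
  \end{equation*}
  In particular, the right-hand side is nonnegative. Moreover,
  \begin{equation}
    \label{eq:intersection}
    \iota_\omega(V)\cap\iota_{\omega'}(V)\subset\iota_\omega(C_i)\qquad\text{whenever }\omega_i\neq\omega'_i.
  \end{equation}
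\end{lemma}

\begin{proof}
  Let $D\subset W$ be finite, let $H$ be bounded and $\cF_W$-measurable, and let
  $\phi$ be $\cF_D$-measurable with $|\phi|\le1$. Then
  \begin{equation*}
    \E[H\phi]^2\le\E[(\E_DH)^2]=\E[H^0H^1],
  \end{equation*}
  where $H^0$ and $H^1$ are copies of $H$ on two copies of $W$ glued along $D$.
  We apply this inequality once for each $i\in J$. At step $i$, the set $D$
  consists of all the current copies of the vertices of $C_i$, and $\phi$ is
  the product of the current copies of $\phi_i$. This step removes $\phi_i$ and
  doubles the copies of the vertices outside $C_i$. At the end, only the
  $F^{\iota_\omega}$ remain. The inclusion \eqref{eq:intersection} follows from
  the definition of $\iota_\omega$.
\end{proof}

\begin{theorem}
  \label{thm:octahedron}
  There is an observable of order exactly $2d$. If $d=1$, it can be chosen so
  that its principal kernel only depends on $U_{\{1\}}$ and $U_{\{2\}}$.
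\end{theorem}

\begin{proof}
  Let $f$ be a centred symmetric observable on $V$ with $\E[f\mid\cZ_d]\neq0$.
  By the definition of the depth, $\E[f\mid\cZ_{d-1}]=0$. Let $\mathcal{E}$ be a
  minimal family of $d$-subsets of $V$ such that
  \begin{equation*}
    \E\bigl[f\mid\cZ_{d-1}\vee\sigma(U_a,\ a\in\mathcal{E})\bigr]\neq0.
  \end{equation*}
  It is nonempty, and we fix $B\in\mathcal{E}$. Let $\mathcal{Q}$ consist of the
  members of $\mathcal{E}$ and of all the $(d-1)$-subsets of $V$. Set
  $\mathcal{G}:=\bigvee_{C\in\mathcal{Q}}\cF_C$, so that
  $\E[f\mid\mathcal{G}]\neq0$. The products $\prod_{C\in\mathcal{Q}}\phi_C$,
  with $\phi_C$ bounded and $\cF_C$-measurable, span a dense subspace of
  $L^2(\mathcal{G})$.

  \emph{Step 1: a first doubling.} We apply Lemma~\ref{lem:box} to $f$ and to
  the family $\mathcal{Q}$. With $V_\omega:=\iota_\omega(V)$, it gives
  \begin{equation}
    \label{eq:cube}
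    \E\Bigl[\prod_{\omega\in\{0,1\}^{\mathcal{Q}}}f(V_\omega)\Bigr]>0.
  \end{equation}
  We identify $V$ with $V_0$ through $\iota_0$, and we set
  \begin{equation*}
    \Psi:=\prod_{\omega\neq0}f(V_\omega)\qquad\text{and}\qquad\psi:=\E_V\Psi.
  \end{equation*}
  The variable $\psi$ is an analogue of the dual functions of \cite{gt}. It is
  $\mathcal{G}$-measurable by \eqref{eq:intersection}, and it is nonzero by
  \eqref{eq:cube}. Hence $\E[\psi\prod_{C\in\mathcal{Q}}\phi_C]\neq0$ for some
  bounded $\cF_C$-measurable variables $\phi_C$, which we now fix.

  \emph{Step 2: a second doubling.} Each $C\in\mathcal{Q}\setminus\{B\}$ is
  contained in $V\setminus\{b\}$ for some $b\in B$. Thus we can apply
  Lemma~\ref{lem:box} to $\psi\phi_B$ and to the family
  $(V\setminus\{b\})_{b\in B}$. The corresponding injections are indexed by
  $\eps\in\{0,1\}^B$. They are given by $\kappa_\eps(b)=(b,\eps_b)$ for
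  $b\in B$, and $\kappa_\eps(x)=x$ for $x\in V\setminus B$. We extend them to
  $\bigcup_\omega V_\omega$ by $\kappa_\eps(x):=(x,\eps)$ for $x\notin V$, and
  we define the observable
  \begin{equation*}
    \Theta:=\prod_{\eps\in\{0,1\}^B}\Psi^{\kappa_\eps}.
  \end{equation*}
  Given the sources contained in $\bigcup_\eps\kappa_\eps(V)$, the
  $\Psi^{\kappa_\eps}$ are independent, with conditional means
  $\psi^{\kappa_\eps}$. Hence, for every bounded $\cF_B$-measurable $\phi$,
  \begin{equation}
    \label{eq:octahedron}
    \E\Bigl[\Theta\prod_\eps\phi^{\kappa_\eps}\Bigr]=\E\Bigl[\prod_\eps(\psi\phi)^{\kappa_\eps}\Bigr]\ge0,
  \end{equation}
  with strict inequality for $\phi=\phi_B$. The set $O:=B\times\{0,1\}$ is the
  vertex set of an octahedron, whose faces are the $B_\eps:=\kappa_\eps(B)$.

  \emph{Step 3: the projections of $\Theta$.} Let
  $\omega^*\in\{0,1\}^{\mathcal{Q}}$ have a single $1$, in position $B$. Then
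  $V_{\omega^*}\cap V=B$. Set $A_\eps:=\kappa_\eps(V_{\omega^*})$. Thus
  $f(A_\eps)$ is a factor of $\Theta$ and $A_\eps\cap O=B_\eps$. A vertex of $O$
  belongs to $2^{d-1}$ of the sets $A_\eps$. Any other vertex belongs to at most
  one of them.

  Call a source $a\subset A_\eps$ free if $|a|\ge d$ and if $a$ is not the image
  under $\kappa_\eps\circ\iota_{\omega^*}$ of a member of
  $\mathcal{E}\setminus\{B\}$. A free source is contained in the vertex set of
  no other factor of $\Theta$. Indeed, if $\omega\notin\{0,\omega^*\}$, then
  $\omega$ differs from $\omega^*$ at some $C\neq B$, and
  \eqref{eq:intersection} applies. If $\eps'\neq\eps$, then the factors of
  $\Psi^{\kappa_{\eps'}}$ only meet $A_\eps$ inside $B_\eps\cap B_{\eps'}$, which
  has fewer than $d$ elements. Furthermore, by the minimality of $\mathcal{E}$,
  the integral of $f(A_\eps)$ over its free sources vanishes. Therefore, for
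  each $\eps$,
  \begin{equation}
    \label{eq:free}
    \E[\Theta H]=0\quad\text{if $H$ is bounded and depends on no free source of $A_\eps$.}
  \end{equation}
  In particular, $\E_S\Theta\neq0$ requires $|S\cap A_\eps|\ge d$ for all
  $\eps$. In that case,
  \begin{equation*}
    d\,2^d\le\sum_\eps|S\cap A_\eps|\le2^{d-1}|S\cap O|+|S\setminus O|.
  \end{equation*}
  Hence $\E_S\Theta=0$ for $|S|<2d$. Suppose that $|S|=2d$ and
  $\E_S\Theta\neq0$. If $d\ge2$, the same inequality forces $S=O$. If $d=1$,
  write $B=\{b\}$. Then $S=\{x_0,x_1\}$, where $\{x_\eps\}$ is a free source of
  $A_\eps$. The vertices $x_\eps$ and $(b,\eps)$ belong to no factor other than
  $f(A_\eps)$. Since $f$ is symmetric, exchanging them leaves $\Theta$
  unchanged. In both cases, there is an integer $m\ge1$ such that, for every
  bounded symmetric $T$ on $2d$ vertices,
  \begin{equation}
    \label{eq:located}
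    \sum_{|S|=2d}\E[\Theta\,T(S)]=m\,\E[\Theta\,T(O)].
  \end{equation}

  \emph{Step 4: symmetrization.} Let $H:=\prod_\eps\phi_B^{\kappa_\eps}$ and
  $T(O):=\sum_\pi H^\pi$, where $\pi$ runs over the permutations of $O$. The only
  free source of $A_\eps$ contained in $O$ is $B_\eps$. The variable $H^\pi$ only
  depends on the subsets of the sets $\pi(B_{\eps'})$. By \eqref{eq:free},
  $\E[\Theta H^\pi]=0$ unless $\pi$ permutes the faces. Such a $\pi$ permutes
  the pairs $\{b\}\times\{0,1\}$, which are the pairs contained in no face. Let
  $\sigma$ be the induced permutation of $B$. Then
  $H^\pi=\prod_\eps(\phi_B^\sigma)^{\kappa_\eps}$, and \eqref{eq:octahedron}
  gives $\E[\Theta H^\pi]\ge0$. The inequality is strict when $\pi$ is the
  identity. By \eqref{eq:located} and Lemma~\ref{lem:test}, $\Theta$ has order
  $2d$.

  Finally, if $d=1$, no factor of $\Theta$ contains both $x_0$ and $x_1$. Hence
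  $\E_S\Theta$ does not depend on $U_S$ when $|S|=2$, which proves the last
  assertion.
\end{proof}

\section{Normal approximation}
\label{sec:normal}

We denote by $\Normal$ a standard Gaussian variable, and by $d_W$ the
$1$-Wasserstein distance. The letter $K$ stands for constants which may depend
on the kernel $\varphi$ and on the observable, but not on $n$.

\subsection{Limit laws and rates for one observable}

The two propositions below are essentially known. For sources of levels $1$ and
$2$, the first one is due to Janson and Nowicki \cite{jn}, and bounds close to
the second one are in \cite{kr,zhang}. We give proofs for all levels. Both rest
on the following observation. A family $(M_1,\dots,M_p)$ of sets is admissible
if no element belongs to exactly one of them.

\begin{lemma}
  \label{lem:pairing}
  Let $(M_1,\dots,M_p)$ be an admissible family of finite sets of sources. Then
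  $|\bigcup_iV(M_i)|\le\frac12\sum_i|V(M_i)|$. In case of equality, each vertex
  of the union lies in exactly two of the $V(M_i)$, and each block of each $M_i$
  is a block of exactly one other $M_j$.
\end{lemma}

\begin{proof}
  Each vertex of the union lies in at least two of the $V(M_i)$, and in exactly
  two in case of equality. In that case, label each vertex by this pair of
  indices. A source belongs to two members of the family, so that all its
  vertices have the same label. Hence the label is a constant $\{i,j\}$ on a
  block $B$ of $M_i$. The sources of $M_i$ contained in $B$ then belong to
  $M_j$. Thus $B$ is contained in a block of $M_j$, and the reverse inclusion
  follows by symmetry.
\end{proof}

\begin{proposition}
  \label{prop:limit}
  There is a Gaussian process such that, jointly for any finite set of
  observables $f$ of finite order, $n^{\rho(f)/2}(t_n(f)-\E[f])$ converges in
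  distribution to a variable $L_f$ in a finite sum of its Wiener chaoses. The
  component of $L_f$ in the $m$-th chaos is nonzero if and only if $f$ has a
  principal support with $m$ blocks. In particular, $L_f$ is Gaussian if and
  only if all the principal supports of $f$ are connected.
\end{proposition}

\begin{proof}
  Let $h$ be a sum of square integrable Hoeffding components with the same
  nonempty vertex set $B$. Set $S_n(h):=n^{-|B|/2}\sum_\iota h^\iota$, where
  $\iota$ runs over the injections from $B$ to $[n]$. By orthogonality,
  \begin{equation}
    \label{eq:isometry}
    \E[S_n(h)^2]\le|B|!\,\E[h^2]\qquad\text{and}\qquad
    \E[S_n(h)S_n(h')]\longrightarrow\langle h,h'\rangle:=\sum_\iota\E[h^\iota h'],
  \end{equation}
  where the last sum runs over the bijections between the two vertex sets.

  Call $h$ elementary if $h=\prod_{a\in M}\phi_a(U_a)$, with bounded and centred
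  $\phi_a$. Let $\zeta$ be a centred Gaussian process with covariance
  $\langle\cdot,\cdot\rangle$, indexed by the elementary kernels for which $M$
  is connected. An elementary kernel factorizes over its blocks as
  $h=g_1\cdots g_m$. Let $\mathsf{W}(h)$ be the Wick product of
  $\zeta(g_1),\dots,\zeta(g_m)$.

  Let $h^1,\dots,h^p$ be elementary, and expand $\E[\prod_iS_n(h^i)]$ as a sum
  over injections. A term vanishes unless the relabelled sets of sources form an
  admissible family. The terms for which the inequality of
  Lemma~\ref{lem:pairing} is strict contribute $O(n^{-1/2})$. In the other
  terms, the blocks are matched in pairs, two blocks of the same $h^i$ are never
  matched, and distinct pairs occupy disjoint sets of vertices. Hence the limit
  is the sum, over all such matchings, of the products of the
  $\langle g,g'\rangle$. By the diagram formula \cite[Theorem~3.12]{janson},
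  \begin{equation*}
    \E\Bigl[\prod_iS_n(h^i)\Bigr]\longrightarrow\E\Bigl[\prod_i\mathsf{W}(h^i)\Bigr].
  \end{equation*}
  By the method of moments, the $S_n(g)$, for connected $g$, converge jointly to
  the $\zeta(g)$. Furthermore, write
  $\mathsf{W}(h)=Q(\zeta(g_1),\dots,\zeta(g_m))$ with a polynomial $Q$. The
  convergence of the joint moments shows that
  $S_n(h)-Q(S_n(g_1),\dots,S_n(g_m))$ tends to $0$ in $L^2$. Thus the $S_n(h)$
  converge jointly in distribution to the $\mathsf{W}(h)$. By
  \eqref{eq:isometry}, the map $\mathsf{W}$ and this convergence extend to all
  $h$ by linearity and density.

  Now let $f$ be symmetric on $[v]$, with order $\rho$ and principal kernel $h$.
  By \eqref{eq:decomposition}, the limit is $L_f=\binom v\rho\mathsf{W}(h)$. Let
  $h^{(m)}$ be the sum of the components of $h$ with $m$ blocks. It is
  symmetric, so that $\mathsf{W}(h^{(m)})$, which lies in the $m$-th chaos, has
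  variance $\rho!\,\E[(h^{(m)})^2]$. Finally, if the highest nonzero chaos of $L$
  has degree $m\ge1$, then $\P(|L|>x)\ge\exp(-Cx^{2/m})$ for some $C$ and all
  large $x$ \cite[Theorem~6.12]{janson}. Hence $L$ is not Gaussian when
  $m\ge2$.
\end{proof}

For the rate, we use the Malliavin--Stein bound \cite[Theorem~3.5]{dv}, with a
trivial latent variable. Let $F$ be a bounded function of finitely many
sources, with mean $0$ and variance $1$. Let $\Delta_aF$ be the difference
between $F$ and the same function in which $U_a$ is replaced by an independent
copy. The bound implies that
\begin{equation}
  \label{eq:stein}
  d_W(F,\Normal)\le\var[\Gamma]^{1/2}+\Bigl(\sum_a\E[(\Delta_aF)^4]\Bigr)^{1/2},
\end{equation}
where
\begin{equation*}
  \Gamma:=\sum_{M,N}\ \sum_{a\in M\cap N}\frac{T_{MNa}}{2|N|}
  \qquad\text{and}\qquad
  T_{MNa}:=F_MF_N+\E[F_MF_N\mid U_b,\ b\neq a].
\end{equation*}
Here $\Gamma$ is the carr\'e du champ $\Gamma(F,-\mathsf{L}^{-1}F)$ of
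\cite{dv}, expanded as in the proof of \cite[Proposition~3.7]{dv}.

\begin{proposition}
  \label{prop:rate}
  Let $f$ be an observable of finite order whose principal supports are all
  connected. Then $d_W(\bar t_n(f),\Normal)\le Kn^{-1/2}$.
\end{proposition}

\begin{proof}
  Let $\rho$ be the order of $f$, and let $F$ be the term $s=\rho$ of
  \eqref{eq:decomposition}, normalized to have variance $1$. Then
  $\E[(\bar t_n(f)-F)^2]\le K/n$, so that it suffices to bound
  $d_W(F,\Normal)$. The nonzero components $F_M$ are indexed by connected sets
  with $\rho$ vertices in $[n]$, and $|F_M|\le Kn^{-\rho/2}$.

  Call $(M_1,\dots,M_4)$ linked if it cannot be split into two nonempty groups
  with no source in common. The covariance of $T_{M_1M_2a}$ and $T_{M_3M_4b}$
  vanishes unless the quadruple is linked, by independence. It also vanishes
  unless the quadruple is admissible, as we see by integrating over a source
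  which appears only once. Next,
  \begin{equation*}
    \E[(\Delta_aF)^4]\le16\,\E\Bigl[\Bigl(\sum_{M\ni a}F_M\Bigr)^4\Bigr],
  \end{equation*}
  and only linked admissible quadruples contribute to the right-hand side. Thus
  the squares of both terms of \eqref{eq:stein} are at most $Kn^{-2\rho}$ times
  the number of such quadruples.

  By Lemma~\ref{lem:pairing}, an admissible quadruple has at most $2\rho$
  vertices. In case of equality, the sets $V(M_i)$ coincide in pairs and the two
  pairs are disjoint, so that the quadruple is not linked. Hence there are at
  most $Kn^{2\rho-1}$ linked admissible quadruples.
\end{proof}

\subsection{The Gaussian range}

\begin{theorem}
  \label{thm:main}
  Let $X$ be given by \eqref{eq:model}, with $0<\P(X_\alpha=1)<1$. Let $r$, $d$
  and $w$ be its order, its depth and its width.
  \begin{enumerate}
    \item One has
          \begin{equation*}
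            \max(d,r-1)\le w\le r\le\min(2d,k).
          \end{equation*}
    \item If $f$ is an observable of finite order $\rho$, then the limit in
          distribution of $n^{\rho/2}(t_n(f)-\E[f])$ lies in the sum of the
          Wiener chaoses of degrees at most $\rho/w$. If $\rho<2w$, and in
          particular if $\rho<2\max(d,r-1)$, then
          \begin{equation*}
            d_W(\bar t_n(f),\Normal)\le\frac{K}{\sqrt n}.
          \end{equation*}
    \item Some observable of order $2w$ has a non-Gaussian limit. Thus the least
          order of an observable with a non-Gaussian limit is $2r-2$ or $2r$.
    \item The family $\bigl(n^{r/2}(t_n(G)-t(G))\bigr)_G$, indexed by all the
          motifs, converges in finite dimensional distributions to a nonzero
          limit. This limit is Gaussian if and only if $(d,r)\neq(1,2)$. If
          $(d,r)=(1,2)$, it lies in the sum of the first two Wiener chaoses, and
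          at least one of its coordinates is not Gaussian.
  \end{enumerate}
\end{theorem}

\begin{proof}
  We already know that $w\le r\le k$. The lower bound on $w$ is item 2 of
  Theorem~\ref{thm:degree}, and Theorem~\ref{thm:octahedron} gives $r\le2d$.

  A principal support of an observable of order $\rho$ has at most $\rho/w$
  blocks. Hence item 2 follows from Propositions~\ref{prop:limit}
  and~\ref{prop:rate}. For item 3, we apply item 3 of Theorem~\ref{thm:degree}
  to a block with $w$ vertices, and then Proposition~\ref{prop:limit}.

  In item 4, the motifs of order larger than $r$ have limit $0$. The others
  converge jointly to nonzero limits, by Proposition~\ref{prop:limit}. If
  $r<2w$, all these limits lie in the first chaos of the same Gaussian process.
  If $r\ge2w$, then $r\ge2r-2$ by item 1. This forces $r=2$, $w=1$ and $d=1$.

  Conversely, assume that $(d,r)=(1,2)$. A support on two vertices has at most
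  two blocks, so that the limits lie in the first two chaoses. By
  Theorem~\ref{thm:octahedron}, some symmetric observable has a nonzero
  component indexed by $M=\{\{1\},\{2\}\}$. By linearity, the same holds for the
  symmetrization of some $f_G$. Since $r=2$, the set $M$ is a principal support
  of $f_G$, and it is disconnected.
\end{proof}

Items 2 and 3 show that $w$ only depends on the law of $X$.

\begin{example}
  For the Erd\H{o}s--R\'enyi hypergraph with fixed density, $d=w=r=k$. For the
  layered model of \cite{dv} with fixed $p,q\in(0,1)$,
  \begin{equation*}
    X_\alpha=\ind{U_\alpha\le p}\prod_{\beta\subset\alpha,\ |\beta|=2}\ind{U_\beta\le q},\qquad|\alpha|=3.
  \end{equation*}
  No source of level $1$ appears, and $\E[X_\alpha\mid U_\beta]$ is not
  constant. Hence $d=w=r=2$.
\end{example}

\begin{example}
  Let $k$ be even, let $(\xi_i)$ be independent uniform signs and
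  $X_\alpha=(1+\prod_{i\in\alpha}\xi_i)/2$. Then $d=1$. All the observables are
  even functions of $\xi$, so that $r\ge2$. Hence $(d,r)=(1,2)$ and $w=1$. The
  hyperedge density has order $k$, and its principal support has $k$ blocks.
  Thus the bound $\rho/w$ on the degree is attained.
\end{example}

\subsection{Optimality}

The following models are built from null designs modulo $2$, see \cite{gj} for
their integral version.

\begin{proposition}
  \label{prop:examples}
  Let $1\le d\le r\le\min(2d,k)$. There is a $k$-uniform model of the form
  \eqref{eq:model} with depth $d$ and order $r$. If $r=d+1$, it can be chosen
  with $w=r-1$.
\end{proposition}

\begin{proof}
  Let $j:=r-d$, so that $0\le j\le d$. Attach a uniform sign $\xi_a$, which is a
  function of $U_a$, to each source of level $d$. For a finite family $M$ of
  $d$-sets, write $\xi^M:=\prod_{a\in M}\xi_a$. Let $\mathcal{C}$ be the set of
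  the families $M$ such that each set $I$ with $0\le|I|<j$ is contained in an
  even number of members of $M$. It is a group for the symmetric difference. Let
  $\mathcal{C}_\alpha$ be the subgroup defined by $V(M)\subset\alpha$, and set
  \begin{equation*}
    X_\alpha:=\ind{\xi^M=1\text{ for all }M\in\mathcal{C}_\alpha}=\frac1{|\mathcal{C}_\alpha|}\sum_{M\in\mathcal{C}_\alpha}\xi^M.
  \end{equation*}
  Every observable is a linear combination of the $\xi^M$, $M\in\mathcal{C}$,
  and this is its Hoeffding decomposition.

  A nonempty $M\in\mathcal{C}$ has at least $d+j$ vertices. Otherwise, let
  $a\in M$ and $D:=V(M)\setminus a$, so that $|D|<j$. Exactly one member of $M$
  is disjoint from $D$. By inclusion-exclusion,
  \begin{equation*}
    1=\sum_{I\subset D}(-1)^{|I|}\,\bigl|\{b\in M:\ b\supset I\}\bigr|,
  \end{equation*}
  which is impossible because all the terms are even. Conversely, take $j$
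  disjoint pairs and $d-j$ other vertices. Let $M$ consist of the $d$-sets made
  of the latter vertices and of one vertex from each pair. A set $I$ with
  $|I|<j$ misses one of the pairs. Exchanging the two vertices of this pair
  matches the members of $M$ which contain $I$. Hence $M\in\mathcal{C}$, and it
  has $d+j=r\le k$ vertices. It follows that $X_\alpha$ is not constant and has
  order $r$, which is the order of the model. Since $X$ only depends on the
  sources of level $d$, the depth is $d$.

  Now let $j=1$. Then $\mathcal{C}$ consists of the families of even
  cardinality. Set $a_i:=\{i,\dots,i+d-1\}$. For $1\le i\le d+2$, let $\alpha_i$
  be the union of $a_i$, of $a_{i+1}$ and of $k-d-1$ vertices used nowhere else.
  Consider
  \begin{equation*}
    \Theta:=\prod_{i=1}^{d+2}\bigl(X_{\alpha_i}-\E[X_{\alpha_i}]\bigr).
  \end{equation*}
  Its coefficients on the $\xi^M$ are nonnegative. Each monomial of the first
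  factor involves at least two $d$-sets, and only $a_2$ can appear in another
  factor. Hence each monomial of $\Theta$ involves a $d$-subset of $\alpha_1$.
  The same holds for $\alpha_{d+2}$, which is disjoint from $\alpha_1$. Thus all
  the monomials have at least $2d$ vertices. Moreover,
  $\prod_i\xi_{a_i}\xi_{a_{i+1}}=\xi_{a_1}\xi_{a_{d+3}}$ is one of them. It
  survives symmetrization, by positivity. Therefore $\Theta$ has a principal
  support with two blocks of size $d$, and $w=d=r-1$.
\end{proof}

Thus, for every $2\le r\le k$, both values in item 3 of Theorem~\ref{thm:main}
occur: $2r-2$ in the model with $d=r-1$, and $2r$ in any model with $d=r$.

\section{Application to motif estimation}
\label{sec:appli}

\subsection{Typical patterns}

A given motif may have an order larger than $r$. We show that this is rare
among large induced patterns. Let $H_m$ be the hypergraph induced by $X$ on
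$[m]$. For a hypergraph $G$ on $[m]$, let $e_G$ be the indicator of the event
that $H_m$ is isomorphic to $G$. Then $\binom nmt_n(e_G)$ is the number of
induced copies of $G$ in $H_n$.

\begin{theorem}
  \label{thm:typical}
  Let $\mathcal{L}_m$ be the set of the hypergraphs $G$ on $[m]$ such that $e_G$
  has order $r$. Let $\mathcal{L}'_m$ be the set of the $G\in\mathcal{L}_m$ such
  that $\bar t_n(e_G)$ is asymptotically normal as $n\to\infty$. Then, as
  $m\to\infty$,
  \begin{equation*}
    \P(H_m\in\mathcal{L}_m)\longrightarrow1
    \qquad\text{and}\qquad
    \P(H_m\in\mathcal{L}'_m)\longrightarrow
    \begin{cases}
      1 & \text{if }(d,r)\neq(1,2), \\
      0 & \text{if }(d,r)=(1,2).
    \end{cases}
  \end{equation*}
\end{theorem}

\begin{proof}
  Let $f$ be a centred symmetric observable on $[v]$ of order $r$, with
  principal kernel $h$. If $(d,r)=(1,2)$, we choose it so that $h$ only depends
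  on $U_{\{1\}}$ and $U_{\{2\}}$, by Theorem~\ref{thm:octahedron}. The limit of
  $m^{r/2}t_m(f)$ is then a nonzero element of the second Wiener chaos. In the
  other cases, it is a nondegenerate Gaussian variable. Hence it has no atom.
  Set
  \begin{equation*}
    T_m:=m^{r/2}\binom vr\binom mr^{-1}\sum_{S\subset[m],\ |S|=r}h(S),
  \end{equation*}
  and let $\hat T_m$ be the conditional expectation of $T_m$ given the
  isomorphism class of $H_m$. By \eqref{eq:decomposition}, $T_m-m^{r/2}t_m(f)$
  tends to $0$ in $L^2$. Since $t_m(f)$ is a function of the isomorphism class,
  $\hat T_m-m^{r/2}t_m(f)$ also tends to $0$ in $L^2$. Therefore
  $\P(\hat T_m=0)\to0$.

  Let $G$ have positive probability, and assume that $\hat T_m\neq0$ on its
  isomorphism class. Then $\E[e_GT_m]\neq0$. Since $e_G$ is symmetric,
  $\E[e_Gh]\neq0$. Thus $e_G$ has a nonzero component indexed by a principal
  support of $f$. Its order is then at most $r$, hence equal to $r$. If
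  $(d,r)\neq(1,2)$, its limit is Gaussian by Theorem~\ref{thm:main}. If
  $(d,r)=(1,2)$, this support is $\{\{1\},\{2\}\}$, and the limit is not Gaussian
  by Proposition~\ref{prop:limit}.
\end{proof}

\subsection{Variances and quasirandomness}

Let $\ell\ge1$. Following \cite{cr}, the hypergraph $X$ is symmetrically
$\ell$-local if the following holds. For every finite family $(V_i)$ of finite
sets such that $|V_i\cap V_j|\le\ell$ for $i\neq j$, the isomorphism classes of
the hypergraphs induced on the $V_i$ are mutually independent. By
\cite[Theorem~3.11]{cr}, this is equivalent to the quasirandomness property
$\mathtt{UInduce}[\ell]$.

\begin{corollary}
  \label{cor:quasirandom}
  If $\var[t_n(G)]=o(n^{-2\ell})$ for every motif $G$, then $X$ is symmetrically
  $\ell$-local. For every $k\ge2\ell$, there is a model which is not
  symmetrically $\ell$-local and in which $\var[t_n(G)]=O(n^{-2\ell})$ for every
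  motif $G$.
\end{corollary}

\begin{proof}
  We first check that $X$ is symmetrically $\ell$-local if and only if $d>\ell$.
  Given $\cZ_\ell$, the hypergraphs induced on the $V_i$ are independent. If
  $d>\ell$, each of their isomorphism classes is independent of $\cZ_\ell$, so
  that these classes are mutually independent. If $d\le\ell$, the sets
  $V_\omega$ of \eqref{eq:cube} pairwise meet in at most $\ell$ vertices, by
  \eqref{eq:intersection}. Since $f$ is centred, \eqref{eq:cube} rules out
  independence.

  The assumption on the variances means that $r>2\ell$. Since $r\le2d$, it gives
  $d>\ell$. For the second assertion, we take $(d,r)=(\ell,2\ell)$ in
  Proposition~\ref{prop:examples}.
\end{proof}

The proof also shows that the depth does not depend on the choice of the
representation \eqref{eq:model}.

\subsection{Sparse hypergraphs}

Let $(\eta_\alpha)$ be independent Bernoulli variables with parameter $p_n$,
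independent of the sources. Let $G$ be a motif with $v$ vertices, $e\ge1$
hyperedges and no isolated vertex. We denote by $N_G$ the number of its copies
in the hypergraph $(X_\alpha\eta_\alpha)_{\alpha\subset[n]}$, and by $\bar N_G$
the standardized count. For $B\subset[v]$, let $e(B)$ be the number of
hyperedges of $G$ contained in $B$. Set
\begin{equation*}
  \Phi_n:=\min_{B:\ e(B)\ge1}n^{|B|}p_n^{e(B)}\qquad\text{and}\qquad\mu_n:=n^vp_n^e.
\end{equation*}

\begin{theorem}
  \label{thm:sparse}
  Assume that $t(G)>0$, and let $\rho$ be the order of $f_G$ in the model $X$.
  For $n\ge2v$ and $0<p_n\le1/2$,
  \begin{equation*}
    d_W(\bar N_G,\Normal)\le K\Biggl(\frac1{\sqrt{\Phi_n}}+\frac1{\sqrt n}+\ind{\rho\ge2w}\sqrt{\frac{\Phi_n}{n^{2w}}}\Biggr),
  \end{equation*}
  where $K$ only depends on $G$ and $\varphi$.
\end{theorem}

\begin{proof}
  We condition on $X$. Below, $H$ and $H'$ run over the copies of $G$ in $[n]$
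  which are present in $X$, seen as sets of hyperedges. One has
  \begin{equation*}
    D:=N_G-\E[N_G\mid X]=\sum_{J\neq\emptyset}\gamma_J\prod_{\alpha\in J}(\eta_\alpha-p_n),
    \qquad\gamma_J:=p_n^{e-|J|}\,|\{H:\ H\supset J\}|,
  \end{equation*}
  and
  \begin{equation*}
    s_X^2:=\E[D^2\mid X]=\sum_{H,H'}p_n^{2e}\bigl(p_n^{-|H\cap H'|}-1\bigr).
  \end{equation*}
  Set $s^2:=\E[s_X^2]$, and let $B$ achieve $\Phi_n$. Consider two embeddings of
  $G$ which agree on $B$ and are otherwise disjoint. They share $e(B)$
  hyperedges, and both are present in $X$ with probability
  $\E[(\E_Bf_G)^2]\ge t(G)^2$. They give at least $K^{-1}n^{2v-|B|}$ pairs of
  copies. Hence
  \begin{equation}
    \label{eq:variance-lower}
    s^2\ge K^{-1}\mu_n^2/\Phi_n.
  \end{equation}
  Furthermore, $s_X^2$ is a combination, with nonnegative coefficients, of the
  counts in $X$ of finitely many fixed motifs. By \eqref{eq:decomposition}, each
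  of these counts either vanishes almost surely or has a standard deviation at
  most $Kn^{-1/2}$ times its mean. Thus $\E|s_X^2/s^2-1|\le Kn^{-1/2}$.

  Given $X$, the $\gamma_J$ are deterministic. If $s_X>0$, then
  \cite[Theorem~3.9]{dv} bounds the Wasserstein distance between the conditional
  law of $D/s_X$ and $\Normal$ by $K\mathfrak{M}^{1/2}/s_X^2$, where
  \begin{equation*}
    \mathfrak{M}:=\sum\gamma_{J_1}\gamma_{J_2}\gamma_{J_3}\gamma_{J_4}\,\bigl(p_n(1-p_n)\bigr)^{|J_1\cup\dots\cup J_4|}.
  \end{equation*}
  The sum runs over the linked admissible quadruples of sets of hyperedges. The
  quantity $\mathfrak{M}$ is largest when $X$ is complete. In that case,
  $\mathfrak{M}\le K\mu_n^4/\Phi_n^3$, as shown in the proof of
  \cite[Theorem~4.3]{dv} with $q_n=1$. Let $\delta_X$ be the distance between
  the conditional law of $D/s$ and $\Normal$. If $s_X^2\ge s^2/2$, then
  \eqref{eq:variance-lower} gives
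  \begin{equation*}
    \delta_X\le K\Phi_n^{-1/2}+|s_X^2/s^2-1|.
  \end{equation*}
  Otherwise, $\delta_X\le2\le4|s_X^2/s^2-1|$. Therefore
  $\E[\delta_X]\le K(\Phi_n^{-1/2}+n^{-1/2})$.

  Finally, $\E[N_G\mid X]$ is a multiple of $t_n(G)$. Hence
  $\bar N_G=a\,\bar t_n(f_G)+b\,D/s$, with $a,b\ge0$ and $a^2+b^2=1$, the first
  term being absent if $\rho=\infty$. We replace $D/s$, and then
  $\bar t_n(f_G)$, by independent standard Gaussian variables. This gives
  \begin{equation*}
    d_W(\bar N_G,\Normal)\le\E[\delta_X]+a\,d_W(\bar t_n(f_G),\Normal).
  \end{equation*}
  If $\rho<2w$, the last term is at most $Kn^{-1/2}$, by
  Theorem~\ref{thm:main}. Otherwise, it is at most $2a$, and
  $a^2\le K\mu_n^2n^{-2w}/s^2\le K\Phi_nn^{-2w}$ by \eqref{eq:decomposition} and
  \eqref{eq:variance-lower}.
\end{proof}

Under the assumptions of Theorem~\ref{thm:sparse}, a motif of order less than
$2w$ is thus asymptotically normal as soon as $\Phi_n\to\infty$, which is
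Ruci\'nski's condition for independent edges. When $(d,r)\neq(1,2)$, this
includes all the motifs of order $r$. Moreover, $\Phi_n\le n^kp_n$. Hence, if
$p_n=o(n^{2w-k})$, the condition $\Phi_n\to\infty$ is sufficient for every motif
of positive density.

\end{document}
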